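# Dropout: Global Minimizers and the Limits of Capacity Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether minimizing the dropout objective controls the capacity of a two-layer ReLU network, and show that in the worst case it does no better than counting parameters. We construct a noiseless problem with bounded inputs and a two-neuron target on which, with high probability, *every* global minimizer, at *every* dropout rate and *every* width $d_1\ge 2$, has test error $\Omega(\min\{1,d_0d_1/n\})$. Here $d_0$ is the input dimension and $n$ is the sample size. The bound is tight up to logarithmic factors. On the same problem, weight decay has error $O(1/\sqrt n)$ at every width. The problem satisfies the retentiveness assumption of Arora, Bartlett, Mianjy and Srebro with a nearly optimal constant, so their guarantee for the expected dropout regularizer does not extend to the minimizers of the empirical one. Without retentiveness, the error of wide minimizers can decay arbitrarily slowly on one fixed distribution in dimension ten.

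## 1 Introduction

Dropout trains a neural network while deleting hidden units at random (Hinton et al., 2012; Srivastava et al., 2014). For a two-layer network under the squared loss, averaging over the deletions adds an explicit penalty to the training error. This penalty measures the size of each neuron's output on the training inputs. It places no direct limit on the weights.

Arora et al. (2021) showed that a penalty of this form can nonetheless control capacity. They bound the Rademacher complexity of networks with a small *expected* dropout regularizer, under a mild condition on the inputs called retentiveness. They also argue that dropout training produces such networks. The training objective, however, contains the *empirical* regularizer. A natural strengthening of their result would therefore be a guarantee for the minimizers of that objective, independent of the width, for a suitably tuned dropout rate.

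We show that no such guarantee exists, and we determine the true worst-case error. Our contributions are the following.

1. In Section 2, we construct a retentive distribution on which all global minimizers have error $\Omega(\min\{1,d_0d_1/n\})$, simultaneously for all widths and dropout rates. Parameter counting gives a matching upper bound, up to logarithms.
2. Also in Section 2, we show that weight decay and the expected dropout regularizer both learn this distribution at every width. The failure is thus caused by estimating the regularizer from the sample.
3. In Section 3, we identify what retentiveness provides. It rules out this failure for a fixed bounded distribution once $n$ is large enough. If it is dropped, convergence can be arbitrarily slow.

### 1.1 Related Work

The explicit regularizer of dropout has been studied for generalized linear models (Wager et al., 2013), matrix factorization (Cavazza et al., 2018) and linear networks (Mianjy et al., 2018). Deterministic penalties modeled on it have recently been proposed for transformers (Agrawal et al., 2026).

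Most generalization guarantees for dropout also restrict the weights. This is true of the Rademacher bounds of Wan et al. (2013) and Gao and Zhou (2016), and of the bound for linear models of Wei et al. (2020). Mianjy and Arora (2020) analyze one-pass dropout training near initialization, with a max-norm constraint and a kernel margin assumption. The work closest to ours is Arora et al. (2021), who need no bound on the weights. They also prove a lower bound, on the Rademacher complexity of their function class. It does not imply that any minimizer has large error.

Helmbold and Long (2015) separate dropout from $\ell_2$ regularization in linear classification. They compare minimizers of the two *population* criteria, so their separation concerns inductive bias rather than overfitting. Helmbold and Long (2017) observe that dropout is insensitive to rescaling the inputs. Our construction relies on that insensitivity.

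Related negative results are known for flatness, another data-dependent complexity measure. Wen et al. (2023) give a problem on which some flattest interpolators memorize the sample while others generalize perfectly. Liang et al. (2025) prove a curse of dimensionality for stable minima. For dropout it is easy to find a bad network with a small empirical regularizer, because neurons that vanish on the sample cost nothing. The difficulty is to show that optimality *forces* bad behavior, at every regularization strength.

Our proofs use three standard devices: polynomials that are positive in one gap of a grid, as in the theory of cyclic polytopes; the residual as an optimality certificate, as in analyses of the Lasso; and the first-moment bound on cycles in a sparse random graph.

### 1.2 Notation and Preliminaries

We use the model of Arora et al. (2021). A network of width $d_1$ on $\mathbb R^{d_0}$ is a sum $f=\sum_{j=1}^{d_1}h_j$ of neurons $h_j(x)=u_j\sigma(v_j^\top x)$, where $\sigma(a)=\max\{a,0\}$. Given an i.i.d. sample $(x_i,y_i)_{i\le n}$, let $\|h\|_n^2=\frac1n\sum_ih(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle_n$. The empirical and population risks are $\hat L(f)=\|y-f\|_n^2$ and $L(f)=\mathbb E(y-f(x))^2$.

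Dropout at rate $p\in(0,1)$ deletes each neuron independently with probability $p$ and divides the others by $1-p$. The resulting expected training loss is
$$\hat L_{\rm drop}=\hat L(f)+\lambda\hat R,\qquad \hat R=\sum_{j=1}^{d_1}\|h_j\|_n^2,\qquad \lambda=\frac p{1-p}.$$
The expected regularizer is $R=\sum_j\mathbb E\,h_j(x)^2$.

A *dropout minimizer* is a global minimizer of $\hat L_{\rm drop}$. One always exists: the vectors $(h(x_i))_{i\le n}$ that a neuron can produce form a finite union of polyhedral cones, and the objective is continuous and coercive in these vectors.

We write $\bar f$ for $f$ clipped to $[-1,1]$. Our labels lie in this interval, so lower bounds on $L(\bar f)$ also hold for $L(f)$. A distribution is *$\beta$-retentive* if $\mathbb E\,\sigma(v^\top x)^2\ge\beta\,\mathbb E(v^\top x)^2$ for all $v$. The best possible value is $\beta=1/2$. The letters $c$ and $C$ denote positive absolute constants.

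## 2 Global Minimizers

All our examples have the same target, a sum of two neurons with unit weights.

**Definition 1.** A distribution is *simple* if its inputs are $x=(\xi,z)$ with $\xi\in\{-1,0,1\}$ and $\|z\|\le1$, and its labels are $y=|\xi|=\sigma(\xi)+\sigma(-\xi)$.

**Theorem 1.** *Let $d_0\ge10$, $n\ge Cd_0\log^2d_0$ and $\beta\in(0,1/2)$. There is a finitely supported, $\beta$-retentive, simple distribution on $\mathbb R^{d_0}$ for which the following holds with probability at least $0.99$ over a sample of size $n$. For every width $d_1\ge2$ and every rate $p\in(0,1)$, every dropout minimizer satisfies*
$$L(\bar f)\ \ge\ c\,\min\Big\{1,\frac{d_0d_1}{n}\Big\}.$$

One event covers all rates and all minimizers. The bound therefore survives tuning $p$ on the test distribution and breaking ties in any way, for instance by minimum norm. In dimension ten, it gives constant error at every width $d_1\ge n$.

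The failure is invisible on the sample. Take $k=\lfloor d_1/2\rfloor\ge d_1/3$ copies of each of the neurons $\sigma(\pm\xi)/(\lambda+k)$. This network shows that
$$\min\hat L_{\rm drop}\ \le\ \frac{\lambda\|y\|_n^2}{\lambda+d_1/3}.\tag{1}$$
Hence every minimizer has $\hat L(f)\le3\lambda/d_1$ and $d_1\hat R\le3$. If $\hat R$ could replace $R$ in the bounds of Arora et al. (2021), the test error would be $O(\lambda/d_1+\sqrt{d_0/(\beta n)})$. Theorem 1 shows that this replacement fails even for minimizers. It does not contradict their theorems, which concern $R$.

The next result shows that Theorem 1 is nearly tight and that simple distributions are easy for other regularizers. It follows from standard bounds.

**Proposition 1.** *Fix a simple distribution, $n\ge 2$ and $d_1\ge2$. Each of the following holds with probability at least $0.99$.*

*(a) For $\lambda\le1/n$, every dropout minimizer has $L(\bar f)\le Cd_0d_1\log(d_0d_1)\log(n)/n$.*

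*(b) Every minimizer of $\hat L+\frac1n\sum_j(u_j^2+\|v_j\|^2)$ has $L(\bar f)\le C/\sqrt n$.*

*(c) If the distribution is $\beta$-retentive, every minimizer of $\hat L+\frac{d_1}{n}R$ has $L(\bar f)\le C\sqrt{d_0/(\beta n)}$.*

In the range of Theorem 1, the worst-case error of optimally tuned dropout on simple distributions is therefore $\widetilde\Theta(\min\{1,d_0d_1/n\})$.

### 2.1 The Construction

**One block.** Fix an integer $N\ge2$. Associate with $w=(\gamma,w_1,\dots,w_8)\in\mathbb R^9$ the four quadratics
$$q_\ell(\tau)=-\gamma\tau^2+w_{2\ell-1}\tau+w_{2\ell},\qquad \ell=1,\dots,4.$$
We define three families of vectors in $\mathbb R^9$ through their inner products with $w$. Below, $\tau_1,\dots,\tau_4$ range over the odd integers $1,3,\dots,2N-1$.

- The $4N+5$ *guards* $g$ are given by $w^\top g=-\gamma$ and by $w^\top g=q_\ell(\tau)$ for $\tau\in\{0,2,\dots,2N\}$.
- The $2N^2$ *probes* $e$ are given by $w^\top e=q_1(\tau_1)+q_2(\tau_2)-\gamma$ and by $w^\top e=q_3(\tau_3)+q_4(\tau_4)-\gamma$.
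- The $N^4$ *baits* $b$ are given by $w^\top b=\sum_{\ell=1}^4q_\ell(\tau_\ell)-3\gamma$.

We view the bait $(\tau_1,\dots,\tau_4)$ as an edge whose *endpoints* are the probe $(\tau_1,\tau_2)$ of the first kind and the probe $(\tau_3,\tau_4)$ of the second kind. The baits then form a complete bipartite graph.

**The distribution.** Let $K=\lfloor(d_0-1)/9\rfloor$, $M=n/K$ and $N=\lceil\sqrt M\rceil$. Place $K$ blocks on disjoint coordinates of $\mathbb R^{d_0-1}$, and let $g_{\rm sum}$ be the sum of all their guards. Fix $0<\epsilon\le n^{-2}$. The mass in each row below is spread uniformly.

| Inputs | Label | Total mass |
|---|---|---|
| $x^+=(1,0)$ | 1 | $1/4$ |
| $x^-=(-1,0)$ | 1 | $0.1245$ |
| $x^\circ=(-1,\epsilon^2g_{\rm sum})$ | 1 | $0.1245$ |
| bait points $(-1,\epsilon^3b)$ | 1 | $0.001$ |
| guard points $(0,\epsilon g)$ | 0 | $1/4$ |
| probe points $(0,\epsilon e)$ | 0 | $1/8$ |
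| $(0,z)$ with $z$ a signed standard basis vector | 0 | $1/(1000n)$ |
| the origin | 0 | the remainder |

**Outline of the argument.** If $k$ neurons share the task of outputting $1$ at a point, the least dropout loss at that point is $\lambda/(\lambda+k)$. So the objective rewards a neuron for every additional point of label $1$ on which it is active.

A neuron that serves $x^+$ can also reach bait points, by using very large weights on $z$. Dropout does not charge for these weights. The guards limit the neuron to one bait per block, and it must choose baits whose endpoints are missing from the sample. Since $\lambda/(\lambda+k)$ is convex in $k$, the neurons spread over different baits. The point $x^\circ$ keeps the other neurons nearly constant across the baits, so they cannot undo this effect.

A neuron that reaches a bait is very large at both of its endpoints. These are unseen inputs with label $0$ and mass about $1/n$. Until the baits run out, each such neuron therefore adds about $K/n$ to the test error.

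Appendix B describes the exact minimizers on samples of this kind, and Appendix C deduces Theorem 1.

## 3 Role of Retentiveness

The distribution in Theorem 1 depends on $n$, and it owes its retentiveness to rare points. Heavy tails after whitening are unavoidable here. Let $\Sigma=\mathbb E\,xx^\top$, with pseudo-inverse $\Sigma^\dagger$.

**Proposition 2.** *Suppose the distribution is $\beta$-retentive and $x^\top\Sigma^\dagger x\le B$ almost surely. If $n\ge144B^2/\beta^2$, then with probability at least $0.99$, every network of every width satisfies $R\le2\hat R$.*

A fixed bounded distribution has finite $B$. If it is retentive, the bounds of Arora et al. (2021) therefore apply to dropout minimizers for all large $n$. Theorem 1 shows that the required $n$ cannot be bounded in terms of $\beta$, the dimension, the input radius and the norm of the target.

Without retentiveness, there is no asymptotic rate either.

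**Theorem 2.** *Let $r_n\to0$ be any positive sequence. There is a simple distribution on $\mathbb R^{10}$ such that, for infinitely many $n$, the following holds with probability at least $0.99$. For every $d_1\ge n$ and every $p\in(0,1)$, every dropout minimizer satisfies $L(\bar f)\ge r_n$.*

By Proposition 1(b), weight decay still has error $O(1/\sqrt n)$ on this distribution.

## 4 Conclusion

For two-layer ReLU networks, minimizing the dropout objective improves on parameter counting by at most logarithmic factors in the worst case. A guarantee that is independent of the width needs a further ingredient, such as a tail assumption, a constraint on the weights, or a property of the optimizer. Our lower bounds concern exact global minimizers and make no claim about the iterates of stochastic gradient descent. We leave open whether some fixed distribution keeps the error of all wide minimizers, at all rates, bounded away from zero.

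---

# Supplementary Materials

## A Auxiliary Results

We write $\mathfrak R_n$ for the expected Rademacher complexity. The three cited results in this section are used only for Propositions 1 and 2.

**Theorem 3** (Mohri et al., 2018). *Let $\mathcal G$ be a class of functions into $[0,B]$. With probability at least $1-\eta$, every $\phi\in\mathcal G$ has expectation at most its sample mean plus $2\mathfrak R_n(\mathcal G)+B\sqrt{\log(1/\eta)/(2n)}$.*

Suppose the labels lie in $[-1,1]$. By the contraction lemma, with probability at least $0.99$ every $f$ in a class $\mathcal F$ then satisfies
$$L(\bar f)\le\hat L(f)+8\mathfrak R_n(\mathcal F)+7/\sqrt n.\tag{2}$$

**Theorem 4** (Arora et al., 2021, Theorem 2). *For a $\beta$-retentive distribution, the class of networks with $\sum_j(\mathbb E\,h_j^2)^{1/2}\le\alpha$ has $\mathfrak R_n\le2\alpha\sqrt{d_0/(\beta n)}$.*

**Theorem 5** (Györfi et al., 2002, Theorems 9.4 and 11.4; Bartlett et al., 2019). *Suppose $y\in[-1,1]$ is a function of $x$, and $n\ge2$. For a class of $[-1,1]$-valued functions with pseudo-dimension at most $D$, where $D\ge1$, with probability at least $0.99$ all members satisfy $L\le2\hat L+CD\log(n)/n$. For clipped networks of width $d_1\ge2$, one may take $D=Cd_0d_1\log(d_0d_1)$.*

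## B Structure of the Minimizers

This section is deterministic. Consider a sample of size $n\ge1000$ from a simple distribution. Let $I_+$, $I_-$ and $I_0$ index the inputs with $\xi=1$, $-1$ and $0$. Set $\delta=10^{-3}$ and
$$\nu(w)=\Big(\frac1n\sum_{i\in I_0}\sigma(w^\top z_i)^2\Big)^{1/2}.$$

**Definition 2.** Suppose every input in $I_+$ equals $x^+=(1,0)$. Distinguish two different inputs $x^-=(-1,0)$ and $x^\circ=(-1,s)$, and call all other inputs in $I_-$ *bait points*. Suppose some bait points are declared *free*, and the free ones are partitioned into *blocks*. The sample is a *trap* if the following conditions hold.

- **(T1)** The frequency of $x^+$ is at least $0.248$. Those of $x^-$ and $x^\circ$ are at least $0.124$ each. That of label $1$ is at most $0.501$.
- **(T2)** For every $w$, each of these quantities is at most $\delta\nu(w)$: the number $w^\top s$; the number $w^\top z$ for a bait point $(-1,z)$ that is not free; and $\min\{w^\top z,w^\top z'\}$ for two distinct free bait points in one block.
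- **(T3)** For every $w$ and every bait point $(-1,z)$, we have $|w^\top z|\le\delta\big(\nu(w)+\sigma(-w^\top s)\big)$. For free bait points this holds with $1/n$ in place of $\delta$.
- **(T4)** Choose one free bait point from each block, and a positive number for each. Then there is a $w$ such that $w^\top z$ equals these numbers at the chosen points and is nonpositive at all other sample points.

By (T1), $|I_-|\le0.253n$, and the bait points have total frequency at most $0.005$.

**Proposition 3.** *Let $f$ be a dropout minimizer of width $m\ge2$ on a trap.*

*(a) If $\lambda>m/10$, then $f\le0.92$ at one of $x^+,x^-,x^\circ$.*

*(b) Let $0<\lambda\le m/10$. Consider a block of $F$ free bait points, each occurring once in the sample. For at least $\min\{m,F\}/80$ of these points $(-1,z)$, there is a vector $W$ such that*
$$\nu(W)=0,\qquad W^\top z\ge\frac1{20n},\qquad f(0,z')\ge W^\top z'\ \text{ for all }z'.$$

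*Proof of (a).* Rescaling all neurons by a common factor cannot reduce the objective. Hence
$$\langle y,f\rangle_n=\|f\|_n^2+\lambda\hat R\ge(1+\lambda/m)\|f\|_n^2 .$$
It follows that $\|f\|_n^2\le0.501/1.21<0.496\cdot0.92^2$. The three points have total frequency at least $0.496$, which proves the claim.

*Proof of (b).* Let $J$ be the optimal value of the objective.

**Step 1: three kinds of neurons.** Write a neuron as $h=\pm\sigma(a\xi+w^\top z)$, and set $\nu(h)=\nu(w)$. Note that $\nu(h)\le\|h\|_n$. We call the neuron

- *right* if its sign is $+$, $a>0$, and within $I_-$ it is nonzero only at free bait points, at most one per block;
- *left* if its sign is $+$, $a<0$, and $a\xi_i+w^\top z_i\ge0$ for all $i\in I_-$;
- *stray* otherwise.

We claim that a stray neuron satisfies
$$h(x^+)\le2\delta\nu(h),\qquad\min\{h(x^-),h(x^\circ)\}\le2\delta\nu(h).\tag{3}$$
This is clear if the sign is negative or $a=0$, so assume the sign is $+$ and $a\neq0$.

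If $a>0$, then $h(x^-)=0$. The neuron is nonzero at $x^\circ$, at a bait point that is not free, or at two free points of one block. We have $w^\top z>a$ at any such point, so (T2) gives $h(x^+)=a\le\delta\nu(h)$.

If $a<0$, then $h(x^+)=0$, and we may assume $h(x^\circ)>0$. Then $\sigma(-w^\top s)\le|a|$. Since $h$ is not left, some bait point has $|a|+w^\top z<0$. By (T3), $|a|\le\delta(\nu(h)+|a|)$. Thus $h(x^-)=|a|\le2\delta\nu(h)$, which proves (3).

**Step 2: both sides have many neurons.** Let $m_+$ be the number of right neurons of $f$, and let $m_-=m-m_+$. Left neurons vanish at $x^+$, so (3) gives
$$1\le\big(1-f(x^+)\big)+\sum_{j\text{ right}}h_j(x^+)+2\delta\sum_{j\text{ not right}}\nu(h_j).$$
On the other hand,
$$J\ge0.248\Big[\big(1-f(x^+)\big)^2+\lambda\sum_{j\text{ right}}h_j(x^+)^2\Big]+\lambda\sum_{j\text{ not right}}\nu(h_j)^2.$$
The Cauchy–Schwarz inequality now yields $J\ge0.248\lambda/(\lambda+m_++\delta^2m)$. Right neurons vanish at $x^-$ and $x^\circ$, so Cauchy–Schwarz at these two points yields $J\ge0.248\lambda/(\lambda+m_-)$. Comparing with (1), we obtain
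$$m_\pm\ge0.49(\lambda+m/3)-\lambda-\delta^2m\ge m/10.$$
In particular, $\lambda+m_\pm\le m$.

**Step 3: a convex problem for the remaining neurons.** To each right neuron, assign one free bait point in each block. Use the point where the neuron is nonzero if there is one, and an arbitrary point otherwise. For $i\in I_-$, let $k_i$ count the right neurons to which $x_i$ is assigned. Set $\kappa_i=\lambda/(\lambda+k_i)\in(0,1]$ and $\mu=\lambda/m_-\le1$. Let $\theta=(a,w)$ minimize
$$Q(\theta)=\frac1n\sum_{i\in I_-}\Big[\kappa_i(1-\theta^\top x_i)^2+\mu(\theta^\top x_i)^2\Big]+\frac{1+\mu}n\sum_{i\in I_0}\sigma(\theta^\top x_i)^2.$$
This function is convex and continuously differentiable. Its minimum is attained, by the argument of Section 1.2.

Put $\rho_i=1-\theta^\top x_i$ for $i\in I_-$. Let $\bar\kappa$ be the average of $\kappa_i$ over $I_-$, and let $\rho=\mu/(\bar\kappa+\mu)$. We claim that
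$$|\rho_i-\rho|\le0.02\rho,\qquad\nu(w)\le0.02\rho,\qquad\rho_i\le(1+1/n)\rho_{i'}\ \text{ for free }x_i,x_{i'}.\tag{4}$$

Compare $\theta$ with $\theta_0=(\rho-1,0)$. We use three facts: $\mu(1-\rho)=\bar\kappa\rho$; the numbers $\bar\kappa-\kappa_i$ sum to zero; and $\rho-\rho_i$ differs from $w^\top z_i$ by a constant. Expanding gives
$$0\ge Q(\theta)-Q(\theta_0)=\frac{2\rho}n\sum_{I_-}(\bar\kappa-\kappa_i)w^\top z_i+\frac1n\sum_{I_-}(\kappa_i+\mu)(\rho-\rho_i)^2+(1+\mu)\nu(w)^2.$$
Let $\Delta$ be the largest of $\nu(w)$ and the two values of $|\rho-\rho_i|$ at $x^-$ and $x^\circ$. Since $\kappa_i=1$ at these two points, the last two terms sum to at least $0.124\Delta^2$.

In the first sum, the summand at $x^-$ is zero. At $x^\circ$ it is at least $-\delta\Delta$, by (T2) and $\bar\kappa-1\in[-1,0]$. At a bait point it is at least $-3\delta\Delta$, by (T3) and $|w^\top s|\le2\Delta$. Therefore $0.124\Delta^2\le6\cdot0.253\,\delta\rho\Delta$, so $\Delta\le0.013\rho$.

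By (T3) again, $|\rho_i-\rho|\le(1+3\delta)\Delta$ on $I_-$, and $|\rho_i-\rho_{i'}|\le6\Delta/n$ for free points. This proves (4).

Since $\bar\kappa\ge0.248/0.253$ and $\mu\le1$, we have $\rho\le0.51$. Thus $0<\rho_i<1$ on $I_-$, and $\sigma(\theta^\top x)$ is a left neuron.

**Step 4: comparison with a reference network.** Define $t\in\mathbb R^n$ by
$$t_i=\begin{cases}t^+:=1/(\lambda+m_+),&i\in I_+,\\ \rho_i/(\lambda+k_i),&i\in I_-,\\ -\sigma(\theta^\top x_i)/\lambda,&i\in I_0.\end{cases}$$
We build a network $f^*=\sum_jh_j^*$ as follows.

- If $h_j$ is not right, let $h_j^*=\sigma(\theta^\top x)/m_-$.
- If $h_j$ is right, let $h_j^*$ equal $t$ at $x^+$ and at the points assigned to $j$, and vanish on the rest of the sample. Such a neuron exists: take $a=t^+$ and apply (T4) with the values $t^++t_i$.

Checking the three cases in the definition of $t$ shows that $y-f^*=\lambda t$ on the sample. Let $J^*$ be the objective value of $f^*$. Expanding squares gives
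$$J-J^*=\|f-f^*\|_n^2+\lambda\sum_{j=1}^m\Big(\|h_j-t\|_n^2-\|h_j^*-t\|_n^2\Big).\tag{5}$$
We show that every summand is nonnegative.

*Right neurons.* At $x^+$ and at the assigned points, $h_j^*=t$. Elsewhere in $I_-$, both $h_j$ and $h_j^*$ vanish. On $I_0$ we have $h_j\ge h_j^*=0\ge t$. So the summand is nonnegative, and it is zero only if $h_j=h_j^*$ on the sample.

*Left neurons.* For a left neuron $h=\sigma(\vartheta^\top x)$, the quantity $\|h-t\|_n^2$ equals
$$\Phi(\vartheta)=\frac1n\sum_{I_+}t_i^2+\frac1n\sum_{I_-}(\vartheta^\top x_i-t_i)^2+\frac1n\sum_{I_0}\big(\sigma(\vartheta^\top x_i)-t_i\big)^2.$$
The function $\Phi$ is convex on $\mathbb R^{d_0}$, because $t_i\le0$ on $I_0$. It is differentiable at $\theta/m_-$, because $t_i=0$ for each $i\in I_0$ with $\theta^\top x_i\le0$. Its gradient there is $\nabla Q(\theta)/\lambda=0$. Thus $\theta/m_-$ minimizes $\Phi$, and the summand is nonnegative.

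*Stray neurons.* Let $T=\rho/\lambda=1/(\bar\kappa m_-+\lambda)\ge1/m$, and let $S=\frac1n\sum_{I_+\cup I_0}t_i^2$. Step 2 and (4) give:

- $t^+\le10T$;
- $0<t_i\le1.02T$ on $I_-$, and $t_i\ge0.98T$ at $x^-$ and $x^\circ$;
- $\frac1n\sum_{I_0}t_i^2\le(0.02T)^2$.

Comparing $h_j^*$ with the left neuron $T\sigma(-\xi)$, we get
$$\|h_j^*-t\|_n^2\le S+(0.02T)^2+0.005T^2\le S+0.01T^2.$$
Now write $\nu=\nu(h_j)$. Apply $(h_j-t)^2\ge t^2-2th_j$ at $x^+$ and at whichever of $x^-,x^\circ$ attains the minimum in (3). Apply Cauchy–Schwarz on $I_0$. This gives
$$\|h_j-t\|_n^2\ge S+0.124(0.98T)^2-40\delta T\nu-0.04T\nu+\nu^2\ge S+0.1T^2.$$
So the summand is strictly positive.

Since $J\le J^*$, every term on the right of (5) vanishes. We conclude that $f$ has no stray neuron, that each right neuron agrees with $h_j^*$ on the sample, and that $f^*$ is also a dropout minimizer. In particular, all neurons of $f$ are nonnegative functions.

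**Step 5: the assignments spread out.** Keep the left neurons of $f^*$ fixed. By (T4), any other assignment of free bait points to the right neurons can be realized as in Step 4. The resulting objective is a constant plus
$$\frac\lambda n\sum_{i\in I_-}\frac{\rho_i^2}{\lambda+k_i}.$$
Let $i\ne i'$ index points of the given block, with $k_i\ge1$. Moving one neuron from $i$ to $i'$ cannot reduce the objective. Each of these points occurs once in the sample, so
$$\frac{\rho_{i'}^2}{(\lambda+k_{i'})(\lambda+k_{i'}+1)}\le\frac{\rho_i^2}{(\lambda+k_i-1)(\lambda+k_i)}.$$
By (4), this implies $\lambda+k_i-1\le(1+1/n)(\lambda+k_{i'}+1)$. Since $\lambda+k_{i'}+1\le\lambda+m_+\le m$, we get $k_i\le k_{i'}+2+m/n$. Taking $i'$ with the smallest count shows that $k_i\le2+2m/F$ throughout the block.

The counts in the block sum to $m_+\ge m/10$. Those below $m/(20n)$ contribute at most $m/20$. So the number of points with $k_i\ge m/(20n)$ is at least
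$$\frac{m/20}{2+2m/F}\ge\frac{\min\{m,F\}}{80}.$$

Fix such a point $(-1,z)$. By Step 4, each right neuron of $f$ assigned to it has the form $\sigma(t^+\xi+w_j^\top\,\cdot\,)$, with $\nu(w_j)=0$ and $w_j^\top z>t^+\ge1/m$. Let $W$ be the sum of these $w_j$. Then $\nu(W)=0$ and $W^\top z\ge1/(20n)$. All other neurons are nonnegative, so $f(0,z')\ge W^\top z'$ for every $z'$. ∎

## C Lower Bounds

**Lemma 1** (Geometry of the blocks). *Consider the blocks of Section 2.1, with $G$ guards in total.*

*(a) For each bait $b$ there is a vector $w_b$, supported on its block, with $w_b^\top b=1$. It is nonpositive on all guards, on all other baits, and on all probes except the endpoints of $b$.*

*Suppose now that $\bar\nu\ge0$ and $w^\top g\le\bar\nu$ for all guards $g$.*

*(b) If $e$ is an endpoint of $b$, then $w^\top b\le w^\top e+2\bar\nu$.*

*(c) If $b\ne b'$ lie in one block, then $\min\{w^\top b,w^\top b'\}\le(2N+1)\bar\nu$.*

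*(d) For every bait, $|w^\top b|\le\sum_g|w^\top g|\le2G\bar\nu-w^\top g_{\rm sum}$.*

*Proof.* (a) For the bait $(\tau_1,\dots,\tau_4)$, take $\gamma=1$ and $q_\ell(\tau)=1-(\tau-\tau_\ell)^2$. These quadratics are nonpositive at even integers. The value on a bait or probe with coordinates $\tau'_\ell$ is $1-\sum_\ell(\tau'_\ell-\tau_\ell)^2$, where the sum runs over its coordinates. This is negative unless all of them agree.

(b) We have
$$q_\ell(\tau)-\gamma=\tfrac12\big(q_\ell(\tau-1)+q_\ell(\tau+1)\big).\tag{6}$$
For odd $\tau\in\{1,\dots,2N-1\}$, the right side is at most $\bar\nu$. The difference $w^\top(b-e)$ is a sum of two such terms.

(c) Suppose the baits differ in coordinate $\ell$, where they take the values $\tau<\tau'$. Then
$$q_\ell(\tau)+q_\ell(\tau')=q_\ell(\tau+1)+q_\ell(\tau'-1)-2\gamma(\tau'-\tau-1)\le(4N-4)\bar\nu.$$
The rest of $w^\top(b+b')$ consists of six terms of the form (6). The total is at most $(4N+2)\bar\nu$.

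(d) By (6), $b$ is a linear combination of distinct guards with coefficients in $\{-1,\frac12\}$. This gives the first inequality. The second follows from $|a|=2\sigma(a)-a$. ∎

**Lemma 2** (Sampling one block). *Let $M\ge C$ and $N=\lceil\sqrt M\rceil$. Suppose the guard, probe and bait points of a block have total masses $M/(4n)$, $M/(8n)$ and $M/(1000n)$, each spread uniformly. Fix a set of at most $M/20$ probes, called excluded. Call a bait free if neither endpoint is sampled or excluded. For a sample of size $n$:*

*(a) With probability at least $1-\exp(-c\sqrt M)$, all guards are sampled, at most $M/500$ draws are baits, and at least $M/4000$ draws are free baits.*

*(b) The probability that at most $M/500$ draws are baits and that these contain a repeated edge or a cycle is at most $10^{-5}$.*

*Proof.* (a) A given guard is missed with probability at most $\exp(-M/(16N+20))$, and there are $4N+5$ guards. By Chernoff bounds, except with probability $\exp(-cM)$, there are at most $M/5$ probe draws and between $M/2000$ and $M/500$ bait draws.

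Condition on the probe draws and on the number of bait draws. At most $M/4\le N^2/4$ probes are sampled or excluded. So the bait draws are free independently, each with probability at least $3/4$. By another Chernoff bound, at least half are free, except with probability $\exp(-cM)$.

(b) Treat a repeated edge as a cycle of length two. A given ordered list of $2\ell$ distinct draws shares endpoints of the first and second kind alternately, in cyclic order, with probability $(N^2)^{-2\ell}$. A union bound gives $\sum_{\ell\ge1}500^{-2\ell}<10^{-5}$. ∎

**Proof of Theorem 1.** We use the distribution of Section 2.1. For $C$ large we have $N^2\le4M\le4n$ and $G=K(4N+5)\le n$. Guards, probes and baits have norm at most $21N^2$. Since $\epsilon\le n^{-2}$, the distribution is simple.

*Retentiveness.* As $\epsilon\to0$, the atoms converge while their masses stay fixed. The limit is centrally symmetric and its support spans $\mathbb R^{d_0}$. Hence $\mathbb E\,\sigma(v^\top x)^2/\mathbb E(v^\top x)^2\to1/2$ uniformly over unit vectors $v$. Fix $\epsilon\le n^{-2}$ for which this ratio is at least $\beta$.

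*The good event.* Apply Lemma 2 to each block, with no excluded probes. With probability at least $0.99$, all of the following hold:

- no signed basis vector is sampled;
- (T1) holds;
- the event of Lemma 2(a) holds in every block;
- in at least $K/2$ blocks, the bait draws are distinct and form a forest.

The first event fails with probability at most $0.001$. So does the second, by Hoeffding's inequality. So does the third, by a union bound and $M\ge C\log^2d_0$. The last follows from Lemma 2(b) and Markov's inequality.

*The sample is a trap.* Every $i\in I_0$ satisfies $w^\top z_i\le\sqrt n\,\nu(w)$. Thus
$$\bar\nu=12\sqrt n\,\nu(w)/\epsilon\tag{7}$$
bounds $w^\top g$ for all guards and $w^\top e$ for all sampled probes. The factor $12$ is included for use in Theorem 2.

By Lemma 1(b) and (c), the three quantities in (T2) are at most $\epsilon^2G\bar\nu$, $3\epsilon^3\bar\nu$ and $(2N+1)\epsilon^3\bar\nu$. Each of these is at most
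$$\epsilon^2n\bar\nu\le12n^{-1/2}\nu(w)\le\delta\nu(w).$$
By Lemma 1(d),
$$\epsilon^3|w^\top b|\le2\epsilon^3n\bar\nu-\epsilon\,w^\top s\le\epsilon\big(\nu(w)+\sigma(-w^\top s)\big),$$
which gives (T3). For (T4), take a positive combination of the vectors $w_b$ of Lemma 1(a), one per block.

*The risk.* If $\lambda>d_1/10$, Proposition 3(a) gives $L(\bar f)\ge0.1245\cdot0.08^2$.

Otherwise, consider a block whose bait draws form a forest. Proposition 3(b) provides at least $\min\{d_1,M/4000\}/80$ baits $b$, each with a vector $W$. All guards are sampled and $\nu(W)=0$, so Lemma 1(b) applies to $W$ with $\bar\nu=0$. At either endpoint $e$ of $b$,
$$f(0,\epsilon e)\ge\epsilon W^\top e\ge\epsilon W^\top b\ge\frac1{20n\epsilon^2}\ge1.$$
The label there is $0$, so the clipped loss is $1$.

A set of edges in a forest has at least as many endpoints as edges. Each probe point has mass $M/(16nN^2)\ge1/(64n)$. Summing over the $K/2$ blocks,
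$$L(\bar f)\ge\frac K2\cdot\frac{\min\{d_1,M/4000\}}{80}\cdot\frac1{64n}.$$
Since $KM=n$ and $K\ge d_0/18$, the theorem follows. ∎

**Proof of Theorem 2.** We superpose infinitely many *levels* in the same nine coordinates. Level $j$ has a weight $\omega_j$ and a sample size $n_j$. Set $M_j=\omega_jn_j$, $N_j=\lceil\sqrt{M_j}\rceil$ and $\epsilon_j=n_j^{-2}$. The level consists of the guard, probe and bait points of one block with parameters $N_j$ and $\epsilon_j$. Their total masses are $\omega_j/4$, $\omega_j/8$ and $\omega_j/1000$.

The points $x^+,x^-,x^\circ$ keep their masses from Section 2.1, with $x^\circ$ defined by level $1$. The remaining mass goes to the origin.

Take $\omega_1=1/2$, and let $n_1$ be a large constant. For $k\ge2$, put $\omega_k=1/(2000n_{k-1})$. Then choose $n_k\ge2n_{k-1}$ large enough that $r_{n_k}\le10^{-8}\omega_k$, that $2N_{k-1}^2\le M_k/20$, and that the requirements below hold.

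Fix $k\ge2$ and let $n=n_k$. Before scaling, the guards, probes and baits of earlier levels are among those of level $k$. Exclude the probes of earlier levels. Declare a bait point free if it belongs to level $k$ and is free in the sense of Lemma 2. For $n_k$ large, with probability at least $0.99$:

- no point of a later level is sampled, as these have total mass at most $1/(1000n_k)$;
- (T1) holds;
- each guard or probe point of a level $j<k$ has frequency at least half its mass, and hence at least $1/(128n_j)$;
- the event of Lemma 2(a) holds at level $k$, and the bait draws of that level are distinct and form a forest.

We check that the sample is a trap. For $j\le k$, put $\bar\nu_j=12\sqrt{n_j}\,\nu(w)/\epsilon_j$, as in (7). This number bounds $w^\top g$ and $w^\top e$ for the guards and sampled probes of level $j$, and it is nondecreasing in $j$. A sampled bait of level $j$ that is not free has an endpoint sampled at some level at most $j$. The calculation in the proof of Theorem 1, applied at each level, therefore gives (T2). It also gives (T3) for the bait points of level $1$.

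The guards of level $1$ span $\mathbb R^9$. Hence the second inequality of Lemma 1(d) gives
$$\|w\|\le C_1\big(\nu(w)+\sigma(-w^\top s)\big),$$
where $C_1$ depends only on $n_1$. A bait point $(-1,z)$ of level $j\ge2$ has $\|z\|\le84n_j^{-5}$. If $n_2^4\ge84C_1$, it satisfies the inequality of (T3) with the factor $1/n_j$. This proves (T3).

A free bait is not a bait of an earlier level, because its endpoints are not excluded. So Lemma 1(a) gives (T4).

The risk calculation of Theorem 1 now applies to level $k$. For $d_1\ge n_k$, it gives
$$L(\bar f)\ge\min\Big\{0.1245\cdot0.08^2,\ \frac{M_k}{4000\cdot80\cdot64\,n_k}\Big\}\ge10^{-8}\omega_k\ge r_{n_k}.\qquad∎$$

## D Upper Bounds

**Proof of Proposition 1.** (a) The target has $\hat L=0$ and $\hat R\le1$. So every dropout minimizer has $\hat L(\bar f)\le\hat L(f)\le1/n$. Apply Theorem 5.

(b) The target has objective $4/n$. So a minimizer has $\hat L\le4/n$ and $\sum_j|u_j|\|v_j\|\le2$. The inputs have norm at most $\sqrt2$. By the contraction lemma, the networks satisfying this weight bound have Rademacher complexity at most $4\sqrt{2/n}$. Apply (2).

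(c) Split each neuron of the target into $\lfloor d_1/2\rfloor$ equal parts. The resulting network has $\hat L=0$ and $R\le3/d_1$. So a minimizer has $\hat L\le3/n$ and $\sum_j(\mathbb E\,h_j^2)^{1/2}\le\sqrt{d_1R}\le\sqrt3$. Apply Theorem 4 and (2). ∎

**Proof of Proposition 2.** Consider the functions $\sigma(v^\top x)^2$ with $v^\top\Sigma v=1$. Almost surely $x$ lies in the range of $\Sigma$, so $|v^\top x|\le\sqrt B$ and these functions take values in $[0,B]$.

The linear functions $v^\top x$ have Rademacher complexity at most $\sqrt{B/n}$. The map $\sigma(\cdot)^2$ is $2\sqrt B$-Lipschitz on their range. By contraction and Theorem 3, with probability at least $0.99$, all such $v$ satisfy
$$\mathbb E\,\sigma(v^\top x)^2-\frac1n\sum_i\sigma(v^\top x_i)^2\le\frac{6B}{\sqrt n}\le\frac\beta2\le\frac12\,\mathbb E\,\sigma(v^\top x)^2.$$
By homogeneity, $\mathbb E\,h^2\le2\|h\|_n^2$ for every neuron with $v^\top\Sigma v>0$. All other neurons have $\mathbb E\,h^2=0$. Summing over the neurons gives $R\le2\hat R$. ∎
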